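# On generalized convexity and the complexity of fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine which fractional objectives can be minimized over polytopes in polynomial time. The objective is a fixed rational function, or a maximum of finitely many, with rational coefficients and an open convex semialgebraic domain. Its arguments are affine forms in arbitrarily many variables. It is proved that the problem can be solved exactly in polynomial time if every connected component of every sublevel set is convex, and that it is NP-hard in all other cases. For a single rational function, the first alternative means quasiconvexity on each region cut out by the hyperplanes on which the gradient vanishes.

The two cases are separated by an index, the largest number of negative eigenvalues of the Hessian on the tangent spaces of the level sets. Consider a single rational function of index $k$ on a compact convex set. Under a nondegeneracy condition, a deterministic $\varepsilon$-minimization method based on a linear programming oracle needs $\varepsilon^{-k/2}$ calls, up to logarithmic factors, and approximate Karush–Kuhn–Tucker points can be found in polynomial time when $k\le1$. When $k\ge2$, finding them is CLS-hard, with no nondegeneracy condition. Finally, the index is computed for quadratic fractional functions and for products of powers.

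**Keywords** Generalized Convexity, Fractional Programming, Computational Complexity

**AMS - 2020 Math. Subj. Class.** 90C26, 90C32, 90C60

**JEL Class. Syst.** C61

## 1 Introduction

Generalized convexity is studied in fractional programming because it allows a program to be solved to global optimality. For this reason it has been characterized for many classes of ratios (see [1, 6]). In particular, Cambini and Carosi [7] show that a quadratic fractional function is pseudoconvex exactly when its Hessian is positive semidefinite on the subspaces orthogonal to the gradient. They then express this condition through an inertia and a discriminant. Such results provide sufficient conditions for tractability. They do not say whether a function that fails the test is really harder to minimize.

Hardness is known for particular objectives. Pardalos and Vavasis [15] proved it for a linear function minus a square, and Matsui [13] for the product of two linear functions and for some related ratios. Bodirsky, Jonsson and von Oertzen [5] proved it for semialgebraic constraints that are not essentially convex. In their setting the constraint may be imposed arbitrarily many times, so their result does not apply to a single objective.

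For quadratic programs more is known. Vavasis [17] approximates the minimum with a number of convex programs of order $\varepsilon^{-k/2}$, where $k$ is the number of negative eigenvalues. Computing a Karush–Kuhn–Tucker (KKT) point is CLS-complete [9], even with two negative eigenvalues [18]. To our knowledge, no classification covering all rational objectives has been given.

In this paper we give such a classification for global minimization, for every fixed rational function and every fixed maximum of rational functions (Theorem 6). Assuming P $\ne$ NP, the tractable objectives are exactly those that satisfy the second order condition of [7] at their smooth noncritical points. For a single ratio of polynomials, they are the functions that are quasiconvex between finitely many flat ridges (Theorem 5). In this sense generalized convexity is necessary for tractability, as well as sufficient.

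We then show that the number of directions in which the condition fails governs the cost of approximation and of finding KKT points (Theorems 7 and 8). Here the algorithms require a nondegeneracy condition, and one borderline case remains open (Remark 2). Finally, we specialize the results. In particular, apart from functions of one affine form, a quadratic fractional function that fails the conditions of [7] gives an NP-hard problem.

## 2 Preliminary Results

Let $X\subseteq\mathbb R^n$ be an open convex semialgebraic set defined over $\mathbb Q$. We consider

$$f(x)=\max_{1\le i\le m}f_i(x),\qquad f_i=\frac{p_i}{q_i},\tag{1}$$

where $p_i,q_i$ are polynomials with rational coefficients, $q_i>0$ on $X$, and the $f_i$ are distinct. The case $m=1$ includes all finite sums and products of ratios. We write $S_\lambda=\{x\in X:f(x)\le\lambda\}$.

The function $f$ is fixed, and constants and running times may depend on it. An instance of problem $\mathcal P(f)$ is a nonempty polytope $P\subset\mathbb R^n\times\mathbb R^N$, given by rational inequalities, whose projection $K$ on $\mathbb R^n$ lies in $X$. The task is to minimize $f$ on $K$. Since $N$ is arbitrary, this is the same as minimizing $f(Aw+a)$ over a polytope in any number of variables $w$.

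Where $f$ is smooth, let $T(x)=\{v:\nabla f(x)^Tv=0\}$. We denote by $\nu_-(x)$ and $\nu_0(x)$ the numbers of negative and zero eigenvalues of the form $v^T\nabla^2f(x)v$ restricted to $T(x)$.

**Definition 1** A point $x\in X$ is *regular* if $f$ coincides with one of the $f_i$ near $x$ and $\nabla f(x)\ne0$. The *index* of $f$ is
$$\kappa(f)=\max\{\nu_-(x):x\text{ regular}\},$$
with $\kappa(f)=0$ if there is no regular point.

Geometrically, $\nu_-(x)$ counts the negative principal curvatures of a level set, a classical quantity (see [10]). We shall use three known results. The first is from real algebraic geometry [3].

**Theorem 1** *Let $E$ be defined by a first order formula over the reals with a bounded number of variables and polynomials, bounded degrees, and rational coefficients of at most $L$ bits.*

*i) $E$ has a bounded number of connected components. In time polynomial in $L$ one can decide whether $E$ is empty, compute an algebraic point of $E$ if it is not, and describe each component by a formula of the same kind with $O(L)$ bits.*

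*ii) If $E$ is a single real number, its absolute value is at most $2^{O(L)}$. Two distinct numbers of this kind differ by at least $2^{-O(L)}$.*

The second is given by the ellipsoid method [11].

**Theorem 2** *Let $G$ be convex with Lipschitz constant $M$ on a rational polytope or ball. A rational feasible point with value within $\delta$ of the minimum can be found with a number of operations, and of approximate evaluations of $G$, polynomial in the size of the feasible set, $\log M$ and $\log(1/\delta)$.*

The third is [18, Theorem 6.1(i)], which strengthens [9]. Recall that CLS $=$ PPAD $\cap$ PLS [8].

**Theorem 3** *The following problem is CLS-hard. Given a rational quadratic function $q$ whose Hessian has exactly two negative eigenvalues, and $\varepsilon_0>0$ in binary, find $w\in[0,1]^N$ such that $\partial_iq(w)\le\varepsilon_0$ whenever $w_i>0$ and $\partial_iq(w)\ge-\varepsilon_0$ whenever $w_i<1$.*

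The hardness proofs need a small polytope that follows a parabola very closely. Constructions of this type are known [2, 4, 15], and we use a Klee–Minty cube. For $t\in\mathbb R^r$ put $t_0=0$ and

$$\sigma_j^\pm=t_{j-1}+2^{j-1}\pm t_j,\qquad Z(t)=\sum_{j=1}^r\left(2^jt_{j-1}+4^{j-1}\right).$$

Let $C_r=\{t:\sigma_j^+\ge0,\ \sigma_j^-\ge0,\ j=1,\dots,r\}$.

**Lemma 1** *The following properties hold:*

*i) on $C_r$ we have $|t_j|\le2^j-1$, $\ \sigma_j^++\sigma_j^-\ge2$ and $Z(t)-t_r^2=\sum_j\sigma_j^+\sigma_j^-\ge0$;*

*ii) for any choice of one of $\sigma_j^+,\sigma_j^-$ for each $j$, some point of $C_r$ makes all the chosen ones vanish;*

*iii) if $|y|\le2^r-1$, there is $t\in C_r$ with $t_r=y$ and $Z(t)\le y^2+1$.*

**Proof.** The constraints read $|t_j|\le t_{j-1}+2^{j-1}$, which gives the two bounds by induction. The identity follows by summing
$$\sigma_j^+\sigma_j^-=t_{j-1}^2-t_j^2+2^jt_{j-1}+4^{j-1}.$$
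For *ii)*, set $t_j=\pm(t_{j-1}+2^{j-1})$. At these points $Z=t_r^2$, and by induction $t_r$ takes every odd value between $-(2^r-1)$ and $2^r-1$. Interpolating between consecutive odd values gives *iii)*. ■

The next lemma shows that every function of positive index contains a concave paraboloid at small scale.

**Lemma 2** *Let $x_0$ be regular with $\nu_-(x_0)\ge k\ge1$. Arbitrarily close to $x_0$ there is a rational regular point $\bar x$ with the following property. There are linearly independent rational vectors $v_1,\dots,v_k,u$, positive rationals $\mu_1,\dots,\mu_k$ and constants $c,C>0$ such that, for $R\ge1$ and $0<\delta\le c/R$, the function*

$$F_\delta(y,z)=\delta^{-2}\Big[f\Big(\bar x+\delta\sum_iy_iv_i+\delta^2zu\Big)-f(\bar x)\Big]\tag{2}$$

*and its gradient differ from $z-\sum_i\mu_iy_i^2$ and its gradient by at most $C\delta R^3$ on the set $\|y\|\le R$, $|z|\le R^2$.*

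**Proof.** The regular points with $\nu_-\ge k$ form an open set, so it contains a rational point $\bar x$ near $x_0$. Then $H=\nabla^2f(\bar x)$ and $T(\bar x)$ are rational. Choose rational $v_i\in T(\bar x)$ with $v_i^THv_j=0$ for $i\ne j$ and $v_i^THv_i=-2\mu_i<0$. Choose a rational $u$ with $\nabla f(\bar x)^Tu=1$.

The displacement in (2) has norm $O(\delta R)$. Taylor's formula gives
$$F_\delta=z-\sum_i\mu_iy_i^2+O(\delta R^3),\qquad \partial_zF_\delta=1+O(\delta R),\qquad \partial_{y_i}F_\delta=-2\mu_iy_i+O(\delta R^2).\quad■$$

## 3 Generalized Convexity and Global Minimization

We first describe the functions of index zero.

**Theorem 4** *Consider function $f$ defined in (1). The following conditions are equivalent:*

*i) $\kappa(f)=0$;*

*ii) for every $\lambda$, every connected component of $S_\lambda$ is convex.*

**Proof.** *ii)⇒i)* Suppose $x$ is regular and $v^T\nabla^2f(x)v<0$ for some $v\in T(x)$. Then $f(x\pm tv)<f(x)$ for all small $t>0$. These points are interior to the component $E$ of $S_{f(x)}$ that contains $x$. Since $E$ is convex, $x$ is interior to $E$. Thus $x$ is a local maximum, which contradicts $\nabla f(x)\ne0$.

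*i)⇒ii)* Let $I(x)=\{i:f_i(x)=f(x)\}$, and let $\Lambda$ be the set of values of $f$ at the points where
$$0\in\operatorname{conv}\{\nabla f_i(x):i\in I(x)\}.$$
These points form a semialgebraic set. It is therefore a finite union of connected smooth manifolds on each of which $I(x)$ is constant. Along a tangent vector of such a manifold the active functions have equal derivatives, and a convex combination of these derivatives is zero. Hence $f$ is constant on each manifold, and $\Lambda$ is finite.

Let $\lambda\notin\Lambda$. We prove that $S_\lambda$ is locally convex, which is obvious where $f<\lambda$. If $f(x_0)=\lambda$, there is a direction along which every $f_i$, $i\in I(x_0)$, has a negative derivative. Take affine coordinates $(y,z)$ with the $z$-axis in this direction. By the implicit function theorem, near $x_0$ and for $\mu$ near $\lambda$,

$$f(y,z)\le\mu\iff z\ge\psi(y,\mu)=\max_{i\in I(x_0)}\psi_i(y,\mu),$$

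where the $\psi_i$ are smooth.

The map $(y,\mu)\mapsto(y,\psi(y,\mu))$ is bi-Lipschitz, and the set where two of the $f_i$ coincide has measure zero. By Fubini's theorem, for almost every $\mu$ the point $(y,\psi(y,\mu))$ is regular for almost every $y$. At such a point, differentiating $f(y,\psi)=\mu$ twice in a direction $h$ gives

$$h^T\nabla_y^2\psi\,h=\frac{v^T\nabla^2f\,v}{|\partial_zf|}\ge0,\qquad v=(h,\nabla_y\psi^Th)\in T(y,\psi).$$

Being a finite maximum of smooth functions, $\psi(\cdot,\mu)$ becomes convex after adding a multiple of $\|y\|^2$. The singular part of its distributional Hessian is therefore positive semidefinite. We have just seen that the absolutely continuous part is positive semidefinite too. Hence $\psi(\cdot,\mu)$ is convex for almost every $\mu$, and by continuity for $\mu=\lambda$. This proves local convexity.

Now let $a,b$ lie in one component of $S_\lambda$. They are joined by a path in $S_\lambda$, and this path lies in a compact convex set $D\subset X$. The component of $S_\lambda\cap D$ containing it is compact, connected and locally convex. By the Tietze–Nakajima theorem [16] such a set is convex, so $[a,b]\subset S_\lambda$.

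Finally, let $\lambda\in\Lambda$. Two points in one component of $S_\lambda$ lie in one component of $S_{\lambda'}$ for every $\lambda'>\lambda$. Their segment thus lies in $S_{\lambda'}$ for all such $\lambda'\notin\Lambda$, and hence in $S_\lambda$. ■

Condition *ii)* is weaker than quasiconvexity, as $f=-x_1^2x_2^2$ shows. For a single rational function the difference can be described exactly.

Call a hyperplane $H$ *critical* if it meets $X$ and $\nabla f=0$ on $H\cap X$. A nonconstant rational function has finitely many critical hyperplanes, because their equations divide the numerator of a nonzero partial derivative. We call *chambers* the components of $X$ minus these hyperplanes. They are open convex sets.

**Theorem 5** *Let $m=1$ and let $f$ be nonconstant. Then $\kappa(f)=0$ if and only if $f$ is quasiconvex on every chamber. In particular, if there is no critical hyperplane, $\kappa(f)=0$ if and only if $f$ is quasiconvex on $X$.*

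**Proof.** *⇐)* Regular points lie in chambers, and a quasiconvex function has $\nu_-(x)=0$ at regular points.

*⇒)* Suppose that $a,b$ lie in a chamber $\Omega$ and that
$$\lambda=\max_{[a,b]}f>\max\{f(a),f(b)\}.$$
The component $E$ of $S_\lambda$ containing $[a,b]$ is convex and has $a,b$ in its interior. Hence $[a,b]\subset\operatorname{int}E$.

The open set $\{f<\lambda\}$ has finitely many components. They are convex by Theorem 4, since any path in one of them lies in some $S_{\lambda'}$ with $\lambda'<\lambda$. Let $A$ be the component containing $a$. Then $b\notin A$, so $[a,b]$ meets $\partial A$. Take an open ball $V\subset\Omega\cap\operatorname{int}E$ centered at such a point.

The set $\{f<\lambda\}$ is dense in $V$, because $f\le\lambda$ there and $f$ is a nonconstant rational function. Since $A$ is convex, every point of $\partial A\cap V$ is a limit of points outside the closure of $A$. It therefore belongs to the closure of another component $A'$, and so to a fixed hyperplane separating $A$ from $A'$.

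Thus $\partial A\cap V$, which has dimension $n-1$, is covered by finitely many hyperplanes. It contains a relatively open piece of one of them, say $H$. On this piece $f$ attains its maximum $\lambda$ over $V$, so $\nabla f=0$ there. Being rational, $\nabla f$ vanishes on all of $H\cap X$. Then $H$ is a critical hyperplane that meets $\Omega$, a contradiction. ■

We can now state the main result.

**Theorem 6** *Consider function $f$ defined in (1).*

*i) If $\kappa(f)=0$, an exact minimizer of $\mathcal P(f)$, with algebraic coordinates, can be computed in polynomial time.*

*ii) If $\kappa(f)\ge1$, it is NP-hard to decide whether $\min_Kf$ is at most a given rational number. This remains true if $K$ is required to lie in any fixed neighborhood of a regular point with $\nu_-\ge1$.*

**Proof.** *i)* Let $L$ be a bound, polynomial in the input size, on the bit sizes of the vertices of $P$. Call *basic* a simplex spanned by at most $n+1$ projections of such vertices. The basic simplices cover $K$.

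Applying Theorem 1 to these simplices gives $\rho=2^{-O(L)}$ and $M=2^{O(L)}$ with the following properties. The closed $\rho$-neighborhood of $K$ lies in $X$, and on this neighborhood $|f|\le M$ and $f$ is $M$-Lipschitz.

Given rationals $\lambda$ and $0<\delta<\rho/3$, compute the components $E$ of $S_\lambda$. By Theorem 4 each function $\operatorname{dist}(\cdot,E)$ is convex. By Theorem 1 it can be evaluated to any precision in polynomial time. Minimize each of these functions on $K$ within $\delta$, by applying Theorem 2 on $P$. There are two possible outcomes:

- we learn that $K\cap S_\lambda=\emptyset$;
- we obtain $x\in K$ within $3\delta$ of $S_\lambda$, and then $f(x)\le\lambda+3M\delta$.

Bisection on $\lambda\in[-M,M]$ therefore gives, for any $\varepsilon>0$, a rational point of $P$ whose projection $\tilde x$ satisfies $f(\tilde x)<\min_Kf+\varepsilon$. The time is polynomial in the input size and $\log(1/\varepsilon)$.

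By Theorem 1, the minima of $f$ on two basic simplices are either equal or at least $\varepsilon_1=2^{-O(L)}$ apart. One of these minima is $\min_Kf$. Take $\varepsilon=\varepsilon_1$. The algorithmic form of Carathéodory's theorem [11] gives a basic simplex $\Delta$ containing $\tilde x$. Then
$$\min\nolimits_Kf\le\min\nolimits_\Delta f<\min\nolimits_Kf+\varepsilon_1,$$
so the two minima are equal. A minimizer on $\Delta$ is computed by Theorem 1.

*ii)* Take an instance of 3-SAT with $r$ variables and three literals in each clause. Consider the polytope of pairs $(t,\beta)\in C_r\times[0,1]^r$ such that

$$\beta_j\le\sigma_j^+,\qquad1-\beta_j\le\sigma_j^-\qquad(j=1,\dots,r),$$

and such that the literals of each clause, read as $\beta_j$ or $1-\beta_j$, sum to at least 1. It is nonempty, since it contains $t=0$, $\beta=(\frac12,\dots,\frac12)$.

If the formula is satisfiable, Lemma 1 gives a point of this polytope with $Z-t_r^2=0$. Conversely, the larger of $\sigma_j^+,\sigma_j^-$ is at least 1, so every point satisfies

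$$\min\{\beta_j,1-\beta_j\}\le\min\{\sigma_j^+,\sigma_j^-\}\le\sigma_j^+\sigma_j^-\le Z-t_r^2.$$

If $Z-t_r^2<\frac13$, rounding $\beta$ satisfies all the clauses, because each clause has a literal of value at least $\frac13$. Hence the minimum of $Z-t_r^2$ is 0 for a satisfiable formula and at least $\frac13$ otherwise.

Apply Lemma 2 with $k=1$, and add the variables
$$x=\bar x+\delta t_rv_1+\delta^2\mu_1Z(t)\,u.$$
We may take $R=O(2^r)$ and $\delta=2^{-O(r)}$ with $C\delta R^3<\mu_1/6$, and with $\delta R$ as small as the prescribed neighborhood requires. Then $F_\delta$ differs from $\mu_1(Z-t_r^2)$ by less than $\mu_1/6$. So the formula is satisfiable if and only if $\min_Kf\le f(\bar x)+\delta^2\mu_1/6$. ■

If an arbitrary linear term is allowed in the objective, only convexity survives.

**Corollary 1** *Consider function $f$ defined in (1), and let $g(x,t)=f(x)+t$ on $X\times\mathbb R$. Then $\mathcal P(g)$ is polynomial if $f$ is convex, and NP-hard otherwise.*

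**Proof.** Every sublevel set of $g$ is an affine image of the epigraph of $f$, and is therefore connected. The result follows from Theorems 4 and 6. ■

## 4 Functions of Positive Index

In this section $m=1$, and the sets $K$ lie in a fixed compact convex set $D\subset X$ with nonempty interior. Let $\kappa(f,D)$ be the index of $f$ on the interior of $D$, and let

$$\kappa^+(f,D)=\max_{x\in D}\big(\nu_-(x)+\nu_0(x)\big).$$

Critical points are included in this maximum, with $T(x)=\mathbb R^n$. Clearly $\kappa(f,D)\le\kappa^+(f,D)$, and we call $f$ *nondegenerate on $D$* when equality holds.

**Lemma 3** *Let $\kappa^+(f,D)\le k$. Then $D$ is covered by the interiors of finitely many rational parallelepipeds $U\subset X$ with the following property. For each $U$ there are a rational $k\times n$ matrix $B$ and a quadratic polynomial $\theta$ with rational coefficients such that $\frac12\le\theta'\le2$ on $f(U)$ and*
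$$\theta(f(x))+\|Bx\|^2$$
*is convex on $U$.*

*If $k=1$, we may take $U=\{x:a_j\le c_j^Tx\le b_j,\ j=1,\dots,n\}$ so that the property holds, with the same $\theta$, for each choice $B=c_j^T$.*

**Proof.** Let $x_0\in D$. There is a $k\times n$ matrix $B_0$ such that $\nabla^2f(x_0)$ is positive definite on $T(x_0)\cap\ker B_0$. By Finsler's lemma (see [1]),

$$\nabla^2f(x_0)+2\alpha\nabla f(x_0)\nabla f(x_0)^T+2\alpha B_0^TB_0$$

is positive definite for large $\alpha$. This matrix is the Hessian at $x_0$ of $\theta\circ f+\|Bx\|^2$, where $\theta(t)=t+\alpha(t-f(x_0))^2$ and $B=\sqrt\alpha B_0$.

Positive definiteness persists under small changes of $x$, $\theta$ and $B$. So the data can be made rational, and for $k=1$ we can choose $n$ linearly independent rational rows $c_j^T$ close to $B$. Take a small $U$ around $x_0$, and use the compactness of $D$. ■

Suppose first that $K$ is accessible only through an oracle that maximizes linear functions on it. An *$\varepsilon$-solution* is a point $x$ with $\operatorname{dist}(x,K)\le\varepsilon$ and $f(x)\le\min_Kf+\varepsilon$. The upper bound below applies the grid of Vavasis [17] locally. The lower bound is a resisting oracle argument in the manner of [14].

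**Theorem 7** *As $\varepsilon\to0$, the following properties hold:*

*i) if $\kappa^+(f,D)=k$, an $\varepsilon$-solution can be found with $\varepsilon^{-k/2}\log^{O(1)}(1/\varepsilon)$ oracle calls;*

*ii) if $\kappa(f,D)=k\ge1$, every deterministic method needs $\Omega(\varepsilon^{-k/2})$ calls on some polytope $K\subset D$.*

**Proof.** *i)* For each $U$ in Lemma 3, take a grid of mesh at most $\sqrt\varepsilon$ covering $B(U)$, with $O(\varepsilon^{-k/2})$ points. For each grid point $\eta$, minimize on $U$, within $\varepsilon$, the convex function

$$\theta(f(x))+\|Bx-\eta\|^2+\frac M\varepsilon\operatorname{dist}(x,K),$$

where $M$ is a large constant. We have
$$\operatorname{dist}(x,K)=\max_{\|c\|\le1}\Big(c^Tx-\max_{x'\in K}c^Tx'\Big).$$
Two nested uses of Theorem 2 thus solve each program with $\log^{O(1)}(1/\varepsilon)$ calls.

Let $x^*$ minimize $f$ on $K$. For a set $U$ containing $x^*$ and the grid point nearest to $Bx^*$, the value found is at most $\theta(f(x^*))+O(\varepsilon)$. The corresponding point satisfies $f(x)\le f(x^*)+O(\varepsilon)$, and $\operatorname{dist}(x,K)\le\varepsilon/2$ if $M$ is large enough. Discard the computed points whose distance from $K$, evaluated within $\varepsilon/4$, exceeds $3\varepsilon/4$. Return the best remaining point, and rescale $\varepsilon$ by a constant.

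*ii)* Take $\bar x\in\operatorname{int}D$ and $v_i,u$ as in Lemma 2, and work in the affine space $\bar x+\sum y_iv_i+zu$. Near $\bar x$, the level set through $\bar x$ is the graph of a strongly convex function $z=\psi(y)$. Above this graph, $f-f(\bar x)\ge\frac12(z-\psi(y))$.

Choose $J=\Omega(s^{-k})$ points $a_1,\dots,a_J$ of the graph, close to $\bar x$, whose $y$-coordinates are at least $s$ apart. Put

$$K_0=\operatorname{conv}\Big\{\frac{a_i+a_j}2:i\ne j\Big\},\qquad K_j=\operatorname{conv}(K_0\cup\{a_j\}).$$

By strong convexity, $K_0$ lies in a convex set $\{z\ge\psi(y)+c_1s^2\}$ with $c_1>0$. So $f\ge f(\bar x)+c_1s^2/2$ on $K_0$, while $\min_{K_j}f\le f(\bar x)$.

A linear function can exceed its maximum over $K_0$ at no more than one $a_j$, because $K_0$ contains all the midpoints. If a method makes fewer than $J$ calls on $K_0$, all the answers are therefore also valid for some $K_j$. On this $K_j$ the method returns a point within $\varepsilon$ of $K_0$. If $s$ is a large enough multiple of $\sqrt\varepsilon$, that point is not an $\varepsilon$-solution for $K_j$. ■

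We now return to polytopes given by inequalities. A point $x\in K$ is an *$\varepsilon$-KKT point* if

$$\nabla f(x)^T(x'-x)\ge-\varepsilon\qquad\forall x'\in K,$$

where $0<\varepsilon\le1$ is part of the input and is written in binary.

When the index is one, the concave direction may turn from point to point, so no single parameter need make the problem convex. The algorithm below first confines the search to one parallelepiped, using the separator principle of discrete local search [12].

**Theorem 8** *The following properties hold:*

*i) if $\kappa^+(f,D)\le1$, an $\varepsilon$-KKT point can be found in polynomial time, by solving $O(1+\log(1/\varepsilon))$ convex programs;*

*ii) if $\kappa(f,D)\ge2$, finding an $\varepsilon$-KKT point is CLS-hard.*

**Proof.** *i)* If $x\in K$ is not an $\varepsilon$-KKT point, linear programming gives $x'\in K$ with $\nabla f(x)^T(x'-x)<-\varepsilon$. For a constant $c_0\in(0,1]$ we then have

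$$f\big(x+\sigma(x'-x)\big)\le f(x)-\frac{\sigma\varepsilon}2\qquad(0\le\sigma\le c_0\varepsilon).\tag{3}$$

Put $\eta=c_0\varepsilon^2/2$, and take the parallelepipeds of Lemma 3 with $k=1$.

On each facet of each $U$, one of the forms $c_j^Tx$ is constant, so $\theta\circ f$ is convex there. For every facet that meets $K$, we can thus minimize $f$ on their intersection within $\eta/2$. Take the best point found, or any point of $K$ if no facet meets $K$. If it is an $\varepsilon$-KKT point, stop. Otherwise (3) gives $\bar x\in K$ such that

$$f\ge f(\bar x)+\eta/2\quad\text{on }K\cap\partial U,\ \text{ for every }U.\tag{4}$$

Fix a set $U$ containing $\bar x$, and let $c=c_1$ be its first row. For each $s$ the function

$$G_s(x)=\theta(f(x))+(c^Tx-s)^2$$

is convex on $U$. Let $\tau$ be a small constant multiple of $\varepsilon$. For $s\in\tau\mathbb Z$, let $x_s$ be the point returned when $G_s$ is minimized on $K\cap U$ within $\tau^2$, and put $\Phi(s)=G_s(x_s)$.

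If $\bar s$ is the grid point nearest to $c^T\bar x$, then $\Phi(\bar s)\le\theta(f(\bar x))+2\tau^2$. Moreover $\Phi(s)>\Phi(\bar s)$ whenever $|s|$ exceeds a constant. So we can start from three grid points whose middle one is $\bar s$ and has the smallest value. Bisect the longer of the two intervals, and keep a triple whose middle value is the smallest and has not increased. After $O(\log(1/\tau))$ steps we obtain $s$ with

$$\Phi(s)\le\Phi(s\pm\tau),\qquad\Phi(s)\le\Phi(\bar s).$$

Let $x=x_s$. The first inequality gives $G_s(x)\le G_{s\pm\tau}(x)+\tau^2$, that is, $|c^Tx-s|\le\tau$. The second gives
$$f(x)\le f(\bar x)+4\tau^2<f(\bar x)+\eta/2.$$

Suppose $x$ is not an $\varepsilon$-KKT point. By (3) and (4), the points $x_\sigma=x+\sigma(x'-x)$ with $0\le\sigma\le c_0\varepsilon$ never meet $\partial U$, so they lie in $K\cap U$. Let $M$ be a constant bounding $|c^T(x'-x)|$. Then

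$$G_s(x_\sigma)-G_s(x)\le-\frac{\sigma\varepsilon}4+2M\tau\sigma+M^2\sigma^2.$$

Choose $\sigma/\varepsilon$ to be a small constant. If the constant $\tau/\varepsilon$ was chosen small enough, the right-hand side is less than $-\tau^2$. This contradicts the choice of $x_s$.

*ii)* Take an instance $(q,\varepsilon_0)$ of Theorem 3. In this part, "small" means $2^{-\mathrm{poly}}$ in the size of that instance. Rational diagonalization gives

$$q(w)=q_+(w)-\beta_1(b_1^Tw)^2-\beta_2(b_2^Tw)^2,$$

where $\beta_1,\beta_2>0$ and $q_+$ is an affine function plus a positive combination of squares of linear forms.

Let $\sigma$ be small and $\eta=\sigma^2$. Represent each square in $q_+$ by a rescaled copy of Lemma 1. This gives a polytope of polynomial size, in variables that include $w\in[0,1]^N$ and $z$, such that:

- $z\ge q_+(w)$ at each of its points;
- every $w\in[0,1]^N$ occurs at a point with $z\le q_+(w)+\eta$.

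Apply Lemma 2 with $k=2$ and $\bar x\in\operatorname{int}D$. Add the variables
$$y_i=s_ib_i^Tw,\qquad x=\bar x+\delta(y_1v_1+y_2v_2)+\delta^2zu.$$
Here the rationals $s_i$ are chosen so that $|\mu_is_i^2-\beta_i|$ is small, and then $\delta$ is chosen small. Set $\varepsilon=\delta^2\eta$.

Given an $\varepsilon$-KKT point, lift it to the polytope by linear programming, and call $w,z$ its coordinates. Divide the KKT inequality by $\delta^2$. By Lemma 2, we can arrange that the errors due to $\delta$ and to the $s_i$ are each at most $\eta$. Using the two properties of $z$, we get for all $w'\in[0,1]^N$

$$q_+(w')-q_+(w)-2\sum_i\beta_i(b_i^Tw)\,b_i^T(w'-w)\ge-4\eta.$$

Replace $w'$ by $w+\sigma(w'-w)$ and divide by $\sigma$. This gives
$$\nabla q(w)^T(w'-w)\ge-\gamma\qquad\forall w'\in[0,1]^N,$$
where $\gamma=(N\|\nabla^2q_+\|+4)\sigma$.

Consequently $\partial_iq(w)>\varepsilon_0/2$ implies $w_i\le2\gamma/\varepsilon_0$, and $\partial_iq(w)<-\varepsilon_0/2$ implies $1-w_i\le2\gamma/\varepsilon_0$. Move these coordinates to 0 and 1, respectively. If $\sigma$ is small enough, each partial derivative changes by less than $\varepsilon_0/2$. The new point solves the instance of Theorem 3. ■

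**Remark 1** Among the $C^2$ functions with no critical point in $D$, nondegeneracy holds on an open dense set. Indeed, small $C^2$ perturbations cannot increase $\kappa^+$ or decrease $\kappa$. Moreover, if $\kappa^+(f,D)=k$ is attained at $x_0$, then $f-\alpha\|x-x_0\|^2$ has $\kappa=\kappa^+=k$ for all small $\alpha>0$.

Hence, for a rational $f$ with no critical point in $D$, and unless CLS is solvable in polynomial time, $\kappa^+(f,D)\le1$ is exactly the condition under which $\varepsilon$-KKT points remain polynomially computable after every sufficiently small rational quadratic perturbation of $f$.

**Remark 2** Theorem 6 covers every function of the form (1), but Theorems 7 and 8 do not settle all degenerate functions. When $\kappa<\kappa^+$, the two bounds in Theorem 7 do not match. We also do not know whether $\varepsilon$-KKT points can always be found in polynomial time when $\kappa=1<\kappa^+$.

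## 5 Particular cases

We use the following fact, which goes back to Chabrillac and Crouzeix [19]. Let $Q$ be symmetric, with $\nu_-(Q)$ negative and $\nu_+(Q)$ positive eigenvalues and pseudoinverse $Q^\sharp$, and let $h\ne0$. The restriction of $Q$ to $h^\perp$ has

$$\begin{cases}\nu_-(Q)-1&\text{if }h\in Q(\mathbb R^n)\text{ and }h^TQ^\sharp h\le0,\\ \nu_-(Q)&\text{otherwise}\end{cases}\tag{5}$$

negative eigenvalues. If $Q$ is nonsingular, the restriction is nonsingular exactly when $h^TQ^{-1}h\ne0$.

### 5.1 Quadratic fractional functions

Consider, with rational data, $Q\ne0$, $b\ne0$ and $n\ge2$,

$$f(x)=\frac{\frac12x^TQx+q^Tx+q_0}{b^Tx+b_0},\qquad X=\{x:b^Tx+b_0>0\}.\tag{6}$$

**Theorem 9** *Consider function $f$ defined in (6). Then $\kappa(f)=\nu_-(Q)-1$ if $\nu_-(Q)\ge1$, there exist $\bar x,\bar y$ with $Q\bar x=q$ and $Q\bar y=b$, and one of the following conditions holds:*

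*a) $\nu_+(Q)=0$;*

*b) $b^T\bar y=0$, $\ b^T\bar x=b_0$ and $q^T\bar x\le2q_0$;*

*c) $b^T\bar y<0$ and $(b_0-b^T\bar x)^2\le b^T\bar y\,(q^T\bar x-2q_0)$.*

*In all other cases $\kappa(f)=\nu_-(Q)$.*

**Proof.** On $T(x)$ the Hessian of $f$ agrees with $Q/(b^Tx+b_0)$, so we apply (5) with $h=\nabla f(x)$. The case $\nu_-(Q)=0$ is immediate, so let $\nu_-(Q)\ge1$.

By [7, Lemma 1], if $b$ or $q$ is not in $Q(\mathbb R^n)$, then some gradient is not in $Q(\mathbb R^n)$, and $\kappa(f)=\nu_-(Q)$. Otherwise all gradients lie in $Q(\mathbb R^n)$, and by [7, Lemma 2]

$$\nabla f(x)^TQ^\sharp\nabla f(x)=\frac{p(f(x))}{(b^Tx+b_0)^2},\qquad p(\lambda)=b^T\bar y\,\lambda^2+2(b_0-b^T\bar x)\lambda+q^T\bar x-2q_0.$$

If $\nu_+(Q)=0$, the left-hand side is never positive. If $Q$ is indefinite, $f$ takes every real value. So the left-hand side is never positive exactly when $p\le0$ on $\mathbb R$, which is *b)* or *c)*. ■

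**Corollary 2** *Consider function $f$ defined in (6). Then $\mathcal P(f)$ is polynomial if $f$ is pseudoconvex on $X$ or depends only on $b^Tx$. In every other case it is NP-hard.*

**Proof.** In the two stated cases $\kappa(f)=0$. Conversely, let $\kappa(f)=0$. By Theorem 9, either $\nu_-(Q)=0$, or $\nu_-(Q)=1$ and one of *a)*, *b)*, *c)* holds. In case *a)* the range of $Q$ is spanned by $b$ and contains $q$, so $f$ depends only on $b^Tx$. In the remaining cases $f$ is pseudoconvex by [7, Corollary 3]. The result follows from Theorem 6. ■

### 5.2 Products of powers

**Corollary 3** *Let $f(x)=\prod_ix_i^{\alpha_i}$ on the positive orthant, where the $\alpha_i$ are nonzero integers and $\pi$ of them are positive. Then $\kappa(f)=\pi-1$ if $\sum_i\alpha_i\ge0$, and $\kappa(f)=\pi$ otherwise. If $\sum_i\alpha_i\ne0$, then $f$ is nondegenerate on every $D$.*

**Proof.** On $T(x)$ the Hessians of $f$ and $\log f$ are positive multiples of each other. Apply (5) with $Q=\operatorname{diag}(-\alpha_i/x_i^2)$ and $h=(\alpha_i/x_i)_i$, for which $h^TQ^{-1}h=-\sum_i\alpha_i$. ■

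**Example 1** The function $x_1^2/x_2$ has index 0 and is minimized in polynomial time. The function $x_1x_2/x_3$ has index 1. Its minimization is NP-hard, but on each $D$ its $\varepsilon$-KKT points are found in polynomial time. The function $x_1x_2/x_3^3$ has index 2, and even its $\varepsilon$-KKT points are CLS-hard to find.

### 5.3 A turning concave direction

**Example 2** Let $\zeta=x_1+ix_2$ and $f(x)=x_3+\operatorname{Re}\zeta^5$, on $D=[1,2]\times[-2,2]\times[0,1]$. On $T(x)$ the Hessian of $f$ is equivalent to that of $\operatorname{Re}\zeta^5$, which has one positive and one negative eigenvalue. So $\kappa=\kappa^+=1$.

The second derivative of $\operatorname{Re}\zeta^5$ in the direction $e^{i\varphi}$ is $20\operatorname{Re}(e^{2i\varphi}\zeta^3)$, and $\zeta^3$ takes every argument on $D$. Hence there is no fixed direction in the plane along which the nonlinear term is convex. Nevertheless, by Theorem 8, $\varepsilon$-KKT points over polytopes are computed in polynomial time.
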